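# Sharp precision limits of quadratic inference functions in stepped-wedge designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadratic inference functions (QIF) allow a stepped-wedge analysis to combine several working correlation structures with machine-learning covariate adjustment. Lyu and Wang (2026) proved that adding basis matrices cannot increase the asymptotic variance. We determine how fast this variance falls, and when it reaches the efficiency bound, for residual covariances that are arbitrary mixtures of exponentially decaying correlations. For a constant effect in a balanced trial with $J$ periods, the best $L$ basis matrices exceed the bound by a worst-case factor of exact order $J^{1/(2L)}$. When $L\sim A\log J$ and $J\to\infty$, the relative excess is $\exp\{-\pi^2A+O(\log A)\}$ for large $A$. The bound is therefore reached uniformly if and only if $L/\log J\to\infty$. We also construct $O(\log J)$ matrices that come within any fixed factor $1+\varepsilon$ of the bound for every allocation and every treatment-effect structure. Finally, a cross-fitted estimator based on $I$ clusters attains the bound for the constant effect, with valid Wald intervals, when $\log J=o(I)$.

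**Keywords:** Basis matrices, correlation decay, cross-fitting, minimax efficiency, staggered roll-out.

## 1 Introduction

A stepped-wedge trial moves its units from control to treatment at randomly chosen times. Each unit is followed throughout the rollout, so its outcomes form a correlated series. The weights that an analysis gives to this series can change the variance by a factor proportional to the number of periods.

Standard analyses choose these weights from one correlation model, such as the exchangeable model of Hussey and Hughes (2007) or the decay models of Kasza et al. (2019) and Li (2020). QIF (Qu et al., 2000) instead forms an estimating function from each of several basis matrices and combines them by the generalized method of moments (Hansen, 1982). Later work adapts the bases to the data (Qu and Lindsay, 2003; Zhou and Qu, 2012), combines many moment conditions (Cho and Qu, 2015), and adds double robustness (Yu, 2026). Pilla and Loader (2005) studied the choice of bases by simulation. For staggered rollouts, Roth and Sant'Anna (2023) found the best linear adjustment for pre-treatment contrasts with a fixed number of periods. Xia et al. (2025) derived an efficient score, which involves the inverse of the full residual covariance matrix.

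The closest work is Lyu and Wang (2026), henceforth LW. Their Theorem 1 gives asymptotic normality under cross-fitted machine-learning adjustment and identifies the best adjustment within their class. Their Theorem 2 extends normality to QIF and shows that the variance is nonincreasing in the collection of bases. A revised version adds joint optimality of adjustment and weighting. It holds the number of periods and the bases fixed, and it notes that these results do not concern the efficiency bound. To our knowledge, none of this work determines how many bases are needed to approach that bound.

In this article, we replace the monotonicity in LW's Theorem 2 by matching upper and lower bounds. For a nonparametric class of decaying correlations, Theorem 1 gives the worst-case loss of the best $L$ bases. Every fixed number of bases loses a power of $J$, and the transition to full efficiency occurs at $L\asymp\log J$ with exponent $\pi^2$. Theorem 2 shows that logarithmically many bases suffice for all allocations and all four effect structures of LW. Theorem 3 gives an estimator that attains the minimax bound over all estimators while $J$ grows with $I$. These efficiency results need the covariance condition in Assumption 5. The validity of our estimator does not.

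Section 2 gives two examples, and Sections 3 and 4 define the model and the estimators. Section 5 states the results and Section 6 discusses their limits. The Supplementary Material contains all proofs.

## 2 Motivating examples

### 2.1 A long rollout with exchangeable errors

Take a constant effect, equal allocation to $J$ start times, and residual covariance $\sigma^2\mathbf I+\tau^2\mathbf 1\mathbf 1^\top$. The centered treatment vector $T$ satisfies $E\|T\|^2=(J^2-1)/(6J)$ and $E(\mathbf 1^\top T)^2=(J^2-1)/12$. Working independence therefore has asymptotic variance at least $3\tau^2$, while generalized least squares has at most $16\sigma^2/J$. Here the two bases $\mathbf I$ and $\mathbf 1\mathbf 1^\top$ recover the whole gain.

### 2.2 Slowly drifting outcomes

LW reanalyze a police training program with 5537 officers and 72 monthly periods. Over six years, an officer's underlying complaint rate may drift, which suggests an autoregressive process observed with noise. Informally, an efficient analysis then compares a window before crossover with a window after it, and the best window length can lie anywhere between $1$ and $J$. An unrestricted symmetric basis covers every case, but it has $2628$ elements when $J=72$. We ask how much smaller a basis can be.

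## 3 Definition and assumptions

We use the framework of LW, with $I$ clusters and $J\ge2$ periods. Cluster $i$ has $N_i$ members and starts treatment at $Z_i\in\{1,\dots,J,\infty\}$, with known probabilities $\pi_z$. The design is *balanced* if $\pi_z=1/J$ for $z\le J$.

Member $k$ has baseline covariates $X_{ik}$ and potential outcomes $Y_{ijk}(z)$, which equal $Y_{ijk}(0)$ when $z>j$. The outcome $Y_{ijk}=Y_{ijk}(Z_i)$ is recorded if $S_{ijk}=1$, and $N_{ij}=\sum_kS_{ijk}$. Individual randomization is the case $N_i=1$.

The effect of $d$ periods of treatment at period $j$ is $\Delta_j(d)=E\{Y_{ijk}(j-d+1)-Y_{ijk}(0)\}$. The constant, duration-specific, period-specific and saturated structures let it depend on neither index, on $d$, on $j$, or on both.

Let $\Delta\in\mathbb R^p$ list the distinct effects. Let $D_j(z)$ be the coordinate vector that selects $\Delta_j(j-z+1)$ when $z\le j$, and zero otherwise. The $J\times p$ matrix $T_i$ has rows $T_{ij}^\top=\{D_j(Z_i)-ED_j(Z_i)\}^\top$. If the effects in the last period are unidentified, we discard that period and let $J$ count the others. We assume that $E(T_i^\top T_i)$ is nonsingular.

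**Assumption 1. (Superpopulation)** The complete cluster records are independent and identically distributed, with square-integrable outcomes. Given $N_i$, all members have the same marginal law of covariates and potential outcomes.

**Assumption 2. (Randomization)** $Z_i$ is independent of the rest of the record.

**Assumption 3. (Non-informative sampling)** Given $N_i$, the array $(S_{ijk})$ is independent of the rest of the record.

**Assumption 4. (Effect structure)** $E\{Y_{ijk}(z)-Y_{ijk}(0)\mid N_i\}=D_j(z)^\top\Delta$.

The conditioning on $N_i$ in Assumption 4 follows the revised version of LW.

Let $\mathcal C_J$ be the set of positive definite matrices with entries
$$
\Sigma_{jj'}=\int_{[0,1]}\rho^{|j-j'|}\,d\nu(\rho),
$$
where $\nu$ is any finite positive measure and $0^0=1$. This class allows any sum of independent noise, a random intercept and positively correlated AR(1) processes. It thus contains the covariances of cluster-period means under the usual exchangeable and decay models with equal sizes. It also contains long-memory covariances such as $(1+|j-j'|)^{-\alpha}$.

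For a square-integrable adjustment $g=(g_1,\dots,g_J)$, let $\bar e_i(\beta,g)\in\mathbb R^J$ contain the averages of $Y_{ijk}-T_{ij}^\top\beta-g_j(X_{ik})$ over the members recorded in each period. Let $\underline g$ denote the limit of the fitted adjustment.

**Assumption 5. (Decaying correlation)** All $N_{ij}\ge1$, and $e_i=\bar e_i(\Delta,\underline g)$ satisfies $E(e_ie_i^\top\mid Z_i)=\Sigma$ for an unknown $\Sigma\in\mathcal C_J$.

## 4 Estimators

### 4.1 Covariate adjustment and QIF

Stack the recorded values of $N_{ij}^{-1/2}\{Y_{ijk}-T_{ij}^\top\beta-g_j(X_{ik})\}$ into a vector $r_i(\beta,g)$. Stack the corresponding rows $N_{ij}^{-1/2}T_{ij}^\top$ into $\widetilde T_i$. A collection $\mathcal Q$ consists of $L$ prespecified square matrices $Q_{il}$, which may depend on the sampling pattern. LW's estimating functions are $\widetilde T_i^\top Q_{il}r_i(\beta,g)$.

Stacking these functions and deleting redundant coordinates gives $\psi_i(\beta,g)\in\mathbb R^q$, with $q\le Lp$. It has the form $\psi_i(\beta,g)=\psi_i(\Delta,g)-\Gamma_i(\beta-\Delta)$. Define
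$$
\psi_i^\circ=\psi_i(\Delta,\underline g),\qquad \Phi=E\psi_i^\circ\psi_i^{\circ\top},\qquad \Gamma=E\Gamma_i,\qquad V=(\Gamma^\top\Phi^{-1}\Gamma)^{-1}.
$$
The matrix $V$ is the asymptotic covariance in LW's Theorem 2.

A $J\times J$ matrix $Q$ defines a *period-level* basis, whose entry for records $(j,k)$ and $(j',k')$ is $Q_{jj'}/(N_{ij}N_{ij'})^{1/2}$. When all periods are nonempty, its estimating function is $T_i^\top Q\bar e_i(\beta,g)$. Under individual randomization with complete follow-up, every basis has this form.

Under Assumption 5, the covariance for a period-level collection depends only on the design and on $\Sigma$. We write it as $V(\mathcal Q,\Sigma)$ and compare it with
$$
V_0(\Sigma)=\{E(T_i^\top\Sigma^{-1}T_i)\}^{-1}.
$$
Theorem 3 confirms that $V_0$ is a lower bound for all estimators in the minimax sense.

### 4.2 A multiscale collection of bases

Let $\Lambda$ be the symmetric matrix with $u^\top\Lambda u=\sum_{j<J}(u_{j+1}-u_j)^2$. For $0\le k<J$, its eigenvalues and orthonormal eigenvectors are
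$$
\lambda_k=4\sin^2\frac{\pi k}{2J},\qquad v_0=J^{-1/2}\mathbf 1,\qquad v_k(j)=\sqrt{2/J}\,\cos\frac{\pi k(j-1/2)}{J}\quad(k\ge1).
$$
For $\delta>0$ and a positive integer $n$, the collection $\mathcal Q(\delta,n)$ consists of:

- $\mathbf I$ and $\Lambda$;
- $\Lambda(\Lambda+e^{2l\delta}\mathbf I)^{-1}$ for the integers $l$ with $-\log J-n\le l\delta\le n$;
- $v_kv_{k'}^\top+v_{k'}v_k^\top$ for $0\le k\le k'\le\min(n,J-1)$.

For fixed $\delta$ and $n$, it has at most $\delta^{-1}\log J+O(1)$ elements. The second group covers a geometric grid of window lengths. The third group accounts for the two ends of the study.

### 4.3 Cross-fitting the weights

Because the number of bases grows, we cross-fit the weights as well as the adjustment. Split the clusters into a fixed number $M\ge3$ of nearly equal folds $B_1,\dots,B_M$, with $B_{M+1}=B_1$. For each $m$, proceed as follows.

1. Fit $\widehat g^{(m)}$ on the clusters outside $B_m\cup B_{m+1}$.
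2. Let $\mathbb P_m$ denote the average over $B_{m+1}$. Choose $\widetilde\beta_m$ to bring the QIF objective
$$
U_m(\beta)=\sup_a\frac{\{\mathbb P_m\,a^\top\psi_i(\beta,\widehat g^{(m)})\}^2}{\mathbb P_m\{a^\top\psi_i(\beta,\widehat g^{(m)})\}^2}\qquad(0/0=0)
$$
within $1/I$ of its infimum.
3. Set $\widehat\Gamma_m=\mathbb P_m\Gamma_i$, and evaluate $\widehat\Phi_m=\mathbb P_m\psi_i\psi_i^\top$ at $(\widetilde\beta_m,\widehat g^{(m)})$. Put $H_m=(\widehat\Gamma_m^\top\widehat\Phi_m^{-1}\widehat\Gamma_m)^{-1}\widehat\Gamma_m^\top\widehat\Phi_m^{-1}$.

The estimator $\widehat\beta$ solves the linear equation $\sum_m\sum_{i\in B_m}H_m\psi_i(\beta,\widehat g^{(m)})=0$. We estimate $V$ by $\widehat V=I^{-1}\sum_i\widehat\varphi_i\widehat\varphi_i^\top$, where
$$
\widehat\varphi_i=\widehat G^{-1}H_m\psi_i(\widehat\beta,\widehat g^{(m)})\quad(i\in B_m),\qquad \widehat G=I^{-1}\sum_m\sum_{i\in B_m}H_m\Gamma_i .
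$$

## 5 Asymptotic results

Throughout, $C$ denotes an absolute constant that may change between occurrences. For a constant effect in the balanced design, define
$$
R(L,J)=\inf_{|\mathcal Q|\le L}\ \sup_{\Sigma\in\mathcal C_J}\frac{V(\mathcal Q,\Sigma)}{V_0(\Sigma)}.
$$
The infimum runs over arbitrary real $J\times J$ matrices, symmetric or not. We set $V=\infty$ if $\mathcal Q$ does not identify $\Delta$.

**Theorem 1.**

*(a) For all $L\ge1$ and $J\ge2$,*
$$
C^{-1}J^{1/(2L)}\le R(L,J)\le C\,J^{1/(2L)}.
$$

*(b) For every $A\ge1$ and $L=\lfloor A\log J\rfloor$,*
$$
C^{-1}A^{-4}e^{-\pi^2A}\le\liminf_{J\to\infty}\{R(L,J)-1\}\le\limsup_{J\to\infty}\{R(L,J)-1\}\le CA^{8}e^{-\pi^2A}.
$$
*In particular, as $J\to\infty$, $R(L_J,J)\to1$ if and only if $L_J/\log J\to\infty$.*

*(c) For every sufficiently small $\delta$ there is an $n=n(\delta)$ such that, for all $J$ and all $\Sigma\in\mathcal C_J$,*
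$$
V\{\mathcal Q(\delta,n),\Sigma\}\le(1+C\delta^{-8}e^{-\pi^2/\delta})\,V_0(\Sigma).
$$

Theorem 1 applies to LW's own estimator, since $V$ is its asymptotic variance at each $J$. Any two bases lose a factor of order at least $J^{1/4}$ in the worst case, and any three lose at least $J^{1/6}$. The lower bounds use only AR(1) processes observed with noise, as in Section 2.2. Protection against all of $\mathcal C_J$ thus costs the same order and the same exponent as protection against this one model.

The next result removes the restrictions on the allocation and the effect structure.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $J$ there is a collection $\mathcal Q_\varepsilon$ of at most $C_\varepsilon\log J$ symmetric matrices whose span contains, for each $\Sigma\in\mathcal C_J$, a matrix $Q$ with*
$$
(1+\varepsilon)^{-1}\Sigma^{-1}\preceq Q\preceq\Sigma^{-1}.
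$$
*Consequently, $V(\mathcal Q_\varepsilon,\Sigma)\preceq(1+\varepsilon)V_0(\Sigma)$ for every allocation and each of the four effect structures.*

By Theorem 1(a), the order $\log J$ cannot be reduced for any $\varepsilon$.

To use these collections, we need a limit theorem in which the distribution, $J$, $p$ and $q$ may all depend on $I$.

**Assumption 6. (Moments and nuisance convergence)** $\Phi$ is nonsingular and $\Gamma$ has rank $p$. For some $\kappa=\kappa_I$ and all $a\in\mathbb R^q$, $b\in\mathbb R^p$,
$$
E(a^\top\psi_i^\circ)^4\le\kappa(a^\top\Phi a)^2,\qquad E(a^\top\Gamma_ib)^2\le\kappa(a^\top\Phi a)(b^\top V^{-1}b).
$$
For each $m$ and $i\in B_m$,
$$
\epsilon_m^2:=\sup_{a\ne0}\frac{E\big([a^\top\{\psi_i(\Delta,\widehat g^{(m)})-\psi_i^\circ\}]^2\mid\widehat g^{(m)}\big)}{a^\top\Phi a}\xrightarrow{p}0.
$$

**Proposition 1.** *Suppose that Assumptions 1–4 and 6 hold and $\kappa p^2q=o(I)$. For every deterministic sequence of nonzero $c\in\mathbb R^p$,*
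$$
\frac{\sqrt I\,c^\top(\widehat\beta-\Delta)}{(c^\top Vc)^{1/2}}\xrightarrow{d}N(0,1),\qquad \frac{c^\top\widehat Vc}{c^\top Vc}\xrightarrow{p}1.\tag{1}
$$

Proposition 1 allows open cohorts, empty periods, arbitrary correlation and a misspecified $\underline g$. For a fixed distribution and fixed bases of bounded norm, the displayed conditions of Assumption 6 follow from finite fourth moments and LW's $L_2$ convergence condition. We then recover their limit distribution.

The devices behind this proposition are known. They are cross-fitting (Chernozhukov et al., 2018), estimating weights on a separate sample (Altonji and Segal, 1996), and one-sided eigenvalue bounds (Koltchinskii and Mendelson, 2015). Newey and Windmeijer (2009) and Wang et al. (2025) give related results for many moments.

**Theorem 3.** *Suppose that Assumptions 1–5 hold and that $E\{(u^\top e_i)^4\mid Z_i\}\le\kappa_0(u^\top\Sigma u)^2$ for all $u$, with $\kappa_0$ fixed. For $i\in B_m$, put $f_i=\bar e_i(\Delta,\widehat g^{(m)})-e_i$, and suppose that*
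$$
\lambda_{\max}\{\Sigma^{-1}E(f_if_i^\top\mid\widehat g^{(m)})\}\xrightarrow{p}0.\tag{2}
$$
*Assume one of the following:*

*(a) the effect is constant, the design is balanced, and $\log J=o(I)$;*

*(b) the structure and allocation are arbitrary, and $p^3\log J=o(\pi_{\min}I)$, where $\pi_{\min}$ is the smallest positive $\pi_z$.*

*Then there are prespecified collections, not depending on $\Sigma$, for which (1) holds with $V_0(\Sigma)$ in place of $V$.*

*Conversely, every estimator of $c^\top\Delta$ has worst-case mean squared error at least $c^\top V_0(\Sigma)c/I$ over the laws satisfying Assumptions 1–5 with Gaussian $e_i$, even if $\Sigma$ and $\underline g$ are known.*

In case (a), $J$ may far exceed $I$, so that an unstructured sample covariance matrix is singular. The growth condition there is sharp for QIF with prespecified period-level bases. An invertible weight matrix requires $q\le I$, and if $I\le A\log J$ with $J\to\infty$, Theorem 1(b) keeps the worst-case ratio $V/V_0$ away from one.

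For fixed $J$ and $\Sigma$, condition (2) follows from $L_2$ convergence without a rate. For growing $J$, it requires the prediction error to be small relative to the residual noise in every direction. This can impose a rate.

**Remark 1.** Theorem 2 extends to unequal cluster sizes. Suppose that a cluster with $n\le n_{\max}$ records per period has covariance $\Sigma_1+\Sigma_2/n$, where $\Sigma_1,\Sigma_2\in\mathcal C_J$. This matrix varies by at most a factor $1+\varepsilon$ within each class $(1+\varepsilon)^h\le n<(1+\varepsilon)^{h+1}$. Multiplying $\mathcal Q_\varepsilon$ by the class indicators gives $O_\varepsilon\{\log J\,\log(2n_{\max})\}$ bases that approximate all the inverses simultaneously within $(1+\varepsilon)^2$.

## 6 Discussion

Under decaying correlation, the number of bases that QIF needs is governed by the number of time scales in the trial, which is of order $\log J$. A fixed collection can lose a power of $J$. Beyond $\log J$ bases, the remaining loss falls exponentially in $L/\log J$.

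The constants $n(\delta)$ and $C_\varepsilon$ from our proofs are very large, and we have run no simulations. We therefore make no claim about performance in small trials. The lower bounds concern prespecified bases and do not restrict a working covariance fitted to the data. Their least favorable cases have a large ratio of between-cluster to sampling variance, as occurs with large cluster-period sizes.

The bound $V_0$ is minimax, so a nonlinear estimator may do better at a particular non-Gaussian law. Proposition 1 covers empty periods and covariances that depend on the treatment sequence, but the number of bases needed for efficiency in those settings remains open.

# Supplementary Material

## A Variance formulas and auxiliary lemmas

We drop the cluster index and write $\hat u_k=v_k^\top u$. Note that $2k/J\le\lambda_k^{1/2}\le\pi k/J$.

For a constant effect, let $\mathcal W$ be the space of functions $w=Q^\top T$ of $Z$ with $Q\in\operatorname{span}\mathcal Q$. Then
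$$
\frac1V=\sup_{0\ne w\in\mathcal W}\frac{(Ew^\top T)^2}{Ew^\top\Sigma w},\qquad
\frac1{V_0}-\frac1V=\min_{w\in\mathcal W}E(w-\Sigma^{-1}T)^\top\Sigma(w-\Sigma^{-1}T).\tag{3}
$$
The first identity is the variational formula for $\Gamma^\top\Phi^{-1}\Gamma$. The second follows by projecting $\Sigma^{-1}T$ onto $\mathcal W$.

For $\rho\in(0,1)$, set $t=(1-\rho)^2/\rho$ and $b_t=1-\rho\le\sqrt t$. Let $\partial u=(u_1,u_J)^\top$. The inverse of the matrix $(\rho^{|j-j'|})$ is $\rho/(1-\rho^2)$ times
$$
\Omega_t=\Lambda+t\mathbf I+b_t\partial^\top\partial .
$$
Finite sums $\Sigma=\sum_a\nu_a\Omega_{t_a}^{-1}$, with $\nu_a>0$ and distinct $t_a>0$, are dense in $\mathcal C_J$. By continuity, it suffices to prove our upper bounds for such sums. They satisfy the parallel-sum identity (Anderson and Duffin, 1969)
$$
\|u\|_*^2:=u^\top\Sigma^{-1}u=\min\Big\{\sum_a\nu_a^{-1}u_a^\top\Omega_{t_a}u_a:\ \sum_au_a=u\Big\},\tag{4}
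$$
with minimizer $u_a=\nu_a\Omega_{t_a}^{-1}\Sigma^{-1}u$.

The cosine basis nearly diagonalizes AR(1) matrices, an observation that goes back to Ahmed et al. (1974). We measure the error as follows. With $s=J\sqrt t$,
$$
\alpha_k^2:=\frac{b_t\|\partial v_k\|^2}{\lambda_k+t}\le\frac{4s}{4k^2+s^2}.\tag{5}
$$
Hence $\alpha_k^2\le1/k$ for $k\ge1$, and $\sum_{k\ge1}\alpha_k^2\le\pi$.

Define $\omega(\lambda)=\{\sum_a\nu_a/(\lambda+t_a)\}^{-1}$ and $\omega_k=\omega(\lambda_k)$ for $k\ge1$. Set $\omega_0=\{\sum_a\nu_a/(t_a+2b_{t_a}/J)\}^{-1}$ and $W=\sum_{k\ge1}\omega_kv_kv_k^\top$.

**Lemma 1.**

1. *$W\preceq\Sigma^{-1}$, and $\|v_k\|_*^2\le(1+1/k)\omega_k$ for $k\ge1$.*
2. *$\frac18\sum_{k\ge0}\omega_k\hat u_k^2\le\|u\|_*^2\le8\sum_{k\ge0}\omega_k\hat u_k^2$.*
3. *$\omega_0\le2\omega_1$, and $\omega_k\le\omega_l\max(1,3k^2/l^2)$ for $k,l\ge1$.*

*Proof.* We have $\Omega_t\succeq\Lambda+t\mathbf I$. Inverting, summing over components and inverting again gives $W\preceq\Sigma^{-1}$. The bound on $\|v_k\|_*^2$ follows from (4) and (5) with $u_a=\nu_a\omega_k(\lambda_k+t_a)^{-1}v_k$.

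For part 2, write $u=\hat u_0v_0+u_\perp$. By Cauchy–Schwarz and (5),
$$
b_t\|\partial u_\perp\|^2\le\pi\sum_{k\ge1}(\lambda_k+t)\hat u_k^2 .
$$
Also $\|\partial v_0\|^2=2/J$. Apply $\|x\pm y\|^2\le2\|x\|^2+2\|y\|^2$ in both directions. This shows that $u^\top\Omega_tu$ is within a factor $1+2\pi<8$ of $(t+2b_t/J)\hat u_0^2+\sum_{k\ge1}(\lambda_k+t)\hat u_k^2$. Invert, sum and invert as before.

For part 3, use $t+2b_t/J\le2(t+\lambda_1)$. In addition, $\omega(\lambda)$ is increasing and $\omega(\lambda)/\lambda$ is decreasing. ∎

**Lemma 2.** *In the balanced design with a constant effect, let $D=(1\{Z\le j\})_{j\le J}$ and $K_k=E\hat T_k^2$. Then $K_0\le J/12$. For $k,l\ge1$,*
$$
E\hat D_k\hat D_l=\frac{1\{k=l\}}{J\lambda_k},\qquad K_k=\frac{\gamma_k}{J\lambda_k}\ \text{ with }\ 1-\frac8{\pi^2k^2}\le\gamma_k\le1,\qquad \max_z\hat T_k^2\le45K_k.
$$

*Proof.* We have $K_0=\operatorname{Var}(Z)/J$. Summing cosines gives
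$$
\hat D_k=-\{2/(J\lambda_k)\}^{1/2}\sin\{\pi k(Z-1)/J\}.
$$
Orthogonality of the discrete sines gives the first identity. The sum $\sum_{h=0}^{J-1}\sin(\pi kh/J)$ is zero for even $k$ and equals $\cot\{\pi k/(2J)\}\le2J/(\pi k)$ for odd $k$. This bounds $\gamma_k$. Finally, $\hat T_k^2\le8/(J\lambda_k)$ and $\gamma_k>0.18$. ∎

The next lemma controls the boundary term uniformly over $\mathcal C_J$. It is an analogue, in logarithmic frequency, of IMS localization (Cycon et al., 1987).

**Lemma 3.** *Let $0<\eta\le1$. Let $\chi=(\chi_h)_h$ map $[0,\infty)$ into the unit sphere of $\ell^2$, with*
$$
\|\chi(s)-\chi(s')\|\le\eta\,|\log(1\vee s)-\log(1\vee s')|.
$$
*Put $P_h=\sum_k\chi_h(k)v_kv_k^\top$. For all vectors $u$ and $u_h$,*
$$
\sum_h\|P_hu\|_*^2\le(1+C\eta)\|u\|_*^2,\qquad \Big\|\sum_hP_hu_h\Big\|_*^2\le(1+C\eta)\sum_h\|u_h\|_*^2.\tag{6}
$$

*Proof.* First take $\Sigma^{-1}=\Omega_t$ and $s=J\sqrt t$. Put $\sigma_h^2=\sum_{k\ge0}\alpha_k^2\{\chi_h(k)-\chi_h(s)\}^2$.

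If $s<1$, the term $k=0$ vanishes, and (5) gives $\sum_h\sigma_h^2\le\eta^2\sum_{k\ge1}k^{-2}\log^2k$. If $s\ge1$, it gives
$$
\sum_h\sigma_h^2\le\eta^2\Big\{\frac8s\sum_{1\le k\le s}\log^2\frac sk+s\sum_{k>s}\frac{\log^2(k/s)}{k^2}\Big\}.
$$
In both cases $\sum_h\sigma_h^2\le C\eta^2$.

Write $\|u\|_*^2=\mathcal N(u)+b_t\|\partial u\|^2$, where $\mathcal N(u)=\sum_{k\ge0}(\lambda_k+t)\hat u_k^2$. Since $\chi(k)$ is a unit vector,
$$
\sum_h\mathcal N(P_hu)=\mathcal N(u),\qquad \mathcal N\Big(\sum_hP_hu_h\Big)\le\sum_h\mathcal N(u_h).
$$
Cauchy–Schwarz in $k$ gives $b_t^{1/2}\|\partial P_hu-\chi_h(s)\partial u\|\le\sigma_h\mathcal N(u)^{1/2}$. Since $\chi(s)$ is also a unit vector,
$$
\Big(\sum_hb_t\|\partial P_hu\|^2\Big)^{1/2}\le b_t^{1/2}\|\partial u\|+C\eta\,\mathcal N(u)^{1/2},
$$
$$
b_t^{1/2}\Big\|\partial\sum_hP_hu_h\Big\|\le\Big(\sum_hb_t\|\partial u_h\|^2\Big)^{1/2}+C\eta\Big(\sum_h\mathcal N(u_h)\Big)^{1/2}.
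$$
Squaring and adding the terms in $\mathcal N$ proves (6) for one component.

For a mixture, decompose $u$, or each $u_h$, optimally in (4). Apply the one-component inequality to each piece. The transformed pieces form admissible decompositions in (4) for the left-hand sides of (6). ∎

## B Proofs

### B.1 Proof for Theorem 1

We first reduce the lower bounds to the approximation of a family of probability vectors. We then prove the two lower bounds and construct bases for the upper bounds.

**Part I (Reduction for the lower bounds)**

Suppose that a collection with $\dim\mathcal W\le L$ has worst-case ratio $R<\infty$. Fix $\theta>0$ and let $\Sigma_t=\mathbf I+\theta\Omega_t^{-1}\in\mathcal C_J$. As $t\downarrow0$,
$$
\Sigma_t^{-1}\to\Lambda(\Lambda+\theta\mathbf I)^{-1},\qquad \frac1{V_0(\Sigma_t)}\to\mathcal I_\theta:=\sum_{k\ge1}\frac{K_k\lambda_k}{\lambda_k+\theta}.
$$
By (3), there is a $w^t\in\mathcal W$ with $E(w^t)^\top T=1$ and $E(w^t)^\top\Sigma_tw^t\le RV_0(\Sigma_t)$. Since $\Sigma_t\succeq\mathbf I$, a subsequence converges to some $w\in\mathcal W$.

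For each value of $Z$, pass to the limit in $(w^t)^\top\Sigma_tw^t\ge2u^\top w^t-u^\top\Sigma_t^{-1}u$ and then maximize over $u$. Averaging over $Z$ shows that $\hat w_0=0$ and
$$
\sum_{k\ge1}(1+\theta/\lambda_k)E\hat w_k^2\le R/\mathcal I_\theta .
$$

Set $y_k=E\hat w_k\hat T_k$ for $1\le k<J$, so that $y_k^2\le K_kE\hat w_k^2$. The linear map $w\mapsto y$ sends $\mathcal W$ onto a space $\mathcal Y$ of dimension at most $L$, which does not depend on $\theta$.

Write $\theta=(\pi s/J)^2$, and let $\mu_s$ be the probability vector on $1\le k<J$ proportional to $\gamma_k/(\lambda_k+\theta)$. We have found $y^s\in\mathcal Y$ with
$$
\sum_ky^s_k=1,\qquad\sum_k\frac{(y^s_k)^2}{\mu_s(k)}\le R.\tag{7}
$$
For $1\le s\le J$, the bounds on $\gamma_k$ and $\lambda_k$ give $\mu_s(k)\le Cs/(k^2+s^2)$.

**Part II (Lower bound in (a))**

Let $\varrho=J^{1/L}$. For $h=0,\dots,L$, put $s_h=\varrho^h$ and $E_h=\{k:\varrho^{h-1/2}\le k<\varrho^{h+1/2}\}$. These sets are disjoint, and $\mu_{s_h}(E_h^c)\le C\varrho^{-1/2}$. By (7) and Cauchy–Schwarz,
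$$
\sum_{k\notin E_h}|y_k^{s_h}|\le(CR\varrho^{-1/2})^{1/2}.
$$
Suppose the right side is below $1/2$. Then the $(L+1)\times(L+1)$ matrix with entries $\sum_{k\in E_{h'}}y_k^{s_h}$ is strictly diagonally dominant. The $L+1$ vectors $y^{s_h}$ are therefore linearly independent, which contradicts $\dim\mathcal Y\le L$. Hence $R\ge C^{-1}\varrho^{1/2}$.

**Part III (Lower bound in (b))**

We use the averaging argument familiar from the theory of widths (Pinkus, 1985). Define a linear map into $L^2(\mathbb R)$ by
$$
(\mathcal Sy)(x)=\sum_ky_ke^{-|x-\log k|}.
$$
Each exponential has norm one, so (7) implies
$$
\|\mathcal Sy^s-\mathcal S\mu_s\|\le\sum_k|y_k^s-\mu_s(k)|\le(R-1)^{1/2}.\tag{8}
$$

If $s\to\infty$ and $s/J\to0$, dominated convergence shows that the law of $k/s$ under $\mu_s$ tends to the density $2/\{\pi(1+x^2)\}$ on $(0,\infty)$. Equivalently, the law of $\log(k/s)$ tends to the density $\pi^{-1}\operatorname{sech}$. Translation is bounded and continuous in $L^2$, so
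$$
\|\mathcal S\mu_s-\phi(\cdot-\log s)\|\to0,\qquad \phi=e^{-|\cdot|}*\pi^{-1}\operatorname{sech}.\tag{9}
$$
The Fourier transform of $\phi$ is $\mathcal F\phi(\xi)=2\operatorname{sech}(\pi\xi/2)/(1+\xi^2)$, which is positive and decreasing in $|\xi|$.

Let $\delta=1/(A+2)$. The interval $[\frac\delta2\log J,(1-\frac\delta2)\log J]$ contains $n\ge(A+1)\log J$ points $x_h$ with spacing $\delta$. The convergence in (9) holds along every sequence $s=e^{x_h}$, and hence uniformly in $h$. Plancherel's theorem, restricted to $|\xi|\le\pi/\delta$, gives
$$
\Big\|\sum_ha_h\phi(\cdot-x_h)\Big\|^2\ge\sigma^2\sum_ha_h^2,\qquad\sigma^2=\delta^{-1}\{\mathcal F\phi(\pi/\delta)\}^2.
$$

Let $F$ be the map $a\mapsto\sum_ha_h\phi(\cdot-x_h)$, and let $\Pi$ be the orthogonal projection onto $\mathcal S\mathcal Y$. The kernel of $\Pi F$ has dimension at least $n-L$. Computing the Hilbert–Schmidt norm of $(\mathbf I-\Pi)F$ in a basis adapted to this kernel gives
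$$
\frac1n\sum_h\|(\mathbf I-\Pi)\phi(\cdot-x_h)\|^2\ge\frac{n-L}{n}\sigma^2\ge\frac{\sigma^2}{A+1}.
$$
By (8) and (9), the left side is at most $\{(R-1)^{1/2}+o(1)\}^2$, where the $o(1)$ does not depend on the collection. Finally,
$$
\frac{\sigma^2}{A+1}\ge[\mathcal F\phi\{\pi(A+2)\}]^2\ge C^{-1}A^{-4}e^{-\pi^2A}.
$$

**Part IV (Upper bound in (a))**

Suppose first that $\varrho=J^{1/L}\ge2$. For $1\le l\le L$, let
$$
k_l=\lfloor\varrho^{l-1/2}\rfloor,\qquad Q_l=\sum_{k_l/2<k\le k_l}v_kv_k^\top .
$$
The index sets are disjoint. By Lemma 1, the matrix $Q=\sum_l\omega_{k_l}Q_l/12$ satisfies $0\preceq Q\preceq W\preceq\Sigma^{-1}$, and hence $Q\Sigma Q\preceq Q$. Equation (3) and Lemma 2 give
$$
1/V\ge ET^\top QT\ge C^{-1}J\sum_l\omega_{k_l}/k_l.
$$
On the other hand, Lemmas 1 and 2 give
$$
\frac1{V_0}\le CJ\sum_{k\ge1}\frac{\omega_k}{k^2}\le CJ\sum_l\omega_{k_l}\sum_{\varrho^{l-1}\le k<\varrho^l}\Big(\frac1{k^2}+\frac3{k_l^2}\Big)\le C\varrho^{1/2}J\sum_l\frac{\omega_{k_l}}{k_l}.
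$$
Thus $V/V_0\le C\varrho^{1/2}$. If $\varrho<2$, use only $\lfloor\log_2J\rfloor\le L$ bases. The corresponding value of $\varrho$ lies in $[2,4)$, so $V/V_0\le C$.

**Part V (Separating the boundary)**

Let $\eta$ be small. Apply Lemma 3 with
$$
(\chi_1,\chi_2)=(\cos\vartheta,\sin\vartheta),\qquad\vartheta(s)=\min\{\pi/2,\ \eta\log(1\vee\eta s)\}.
$$
Then $P_2v_k=0$ for $k\le1/\eta$, and $P_1v_k=0$ for $k\ge\eta^{-1}e^{\pi/(2\eta)}$. Define
$$
Q_0=P_1\Sigma^{-1}P_1+P_2WP_2.
$$
Lemma 1 and the first inequality in (6) give $0\preceq Q_0\preceq(1+C\eta)\Sigma^{-1}$.

Centering reduces second moments, and $P_2$ involves only $k>1/\eta$. Lemmas 1 and 2 therefore yield
$$
E\|P_2T\|_*^2\le E\|P_2D\|_*^2=\sum_{k\ge1}\frac{\chi_2(k)^2\|v_k\|_*^2}{J\lambda_k}\le(1+C\eta)ET^\top P_2WP_2T.
$$
Apply the second inequality in (6) to $T=P_1(P_1T)+P_2(P_2T)$. It follows that $ET^\top Q_0T\ge(1-C\eta)/V_0$. Expanding the square and using $Q_0\Sigma Q_0\preceq(1+C\eta)Q_0$, we obtain
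$$
ET^\top(Q_0-\Sigma^{-1})\Sigma(Q_0-\Sigma^{-1})T\le C\eta/V_0.\tag{10}
$$

**Part VI (Rational approximation and conclusion)**

This step uses classical tools. The geometric nodes are in the manner of Newman (1964). The interpolation identity and its rate belong to Zolotarev's theory; see Massei and Robol (2021). We include the calculation.

The function $1/\omega$ has negative derivative and one zero between each pair of consecutive poles $-t_a$. These are all of its zeros. So $\omega$ has simple poles on the negative axis with negative residues, and partial fractions give
$$
\omega(\lambda)=\omega(0)+\frac{\lambda}{\sum_a\nu_a}+\sum_h\frac{d_h\lambda}{\lambda+\theta_h},\qquad d_h,\theta_h>0.\tag{11}
$$

Let $F(\lambda)=\prod_l(\lambda-e^{2l\delta})/(\lambda+e^{2l\delta})$, with $l$ as in Section 4.2. Then $|F(e^{2x})|=\prod_l|\tanh(x-l\delta)|$. On each side of $x$, the $h$th nearest node is within distance $h\delta$. If the nodes extend beyond $x$ on both sides by a sufficient margin, depending only on $\delta$, then
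$$
\log|F(e^{2x})|\le1+2\sum_{h\ge1}\log\tanh(h\delta)\le1+\frac2\delta\int_\delta^\infty\log\tanh y\,dy\le-\frac{\pi^2}{4\delta}+2\log\frac1\delta+C.
$$
Here we used $\int_0^\infty\log\tanh y\,dy=-\pi^2/8$.

Set $\zeta=C\delta^{-4}e^{-\pi^2/(2\delta)}$, with $\delta$ small enough that $\zeta<1$. For $n$ large in terms of $\delta$ alone, we have $F^2\le\zeta$ on $[4\zeta/J^2,4/\zeta]$.

We now approximate $\lambda/(\lambda+\theta)$ on $[4/J^2,4]$ with relative error at most $\zeta$:

- If $\theta<4\zeta/J^2$, use the constant $1$.
- If $\theta>4/\zeta$, use $\lambda/\theta$.
- If $\theta$ equals some $e^{2l\delta}$, use the function itself.
- Otherwise, use $\lambda\{1-F(\lambda)F(\theta)\}/(\lambda+\theta)$.

In the last case $F(-\theta)F(\theta)=1$, so the pole at $-\theta$ cancels. The approximant is then a linear combination of the functions $\lambda/(\lambda+e^{2l\delta})$.

All coefficients in (11) are positive. We thus obtain a function $\widetilde\omega$ with $\widetilde\omega(\Lambda)\in\operatorname{span}\mathcal Q(\delta,n)$ and $|\widetilde\omega(\lambda_k)-\omega_k|\le\zeta\omega_k$ for $k\ge1$.

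Take $\eta=\zeta^2$, and enlarge $n$ beyond $\eta^{-1}e^{\pi/(2\eta)}$. The matrix
$$
Q=P_1\Sigma^{-1}P_1+P_2\widetilde\omega(\Lambda)P_2=\widetilde\omega(\Lambda)+P_1\{\Sigma^{-1}-\widetilde\omega(\Lambda)\}P_1
$$
lies in $\operatorname{span}\mathcal Q(\delta,n)$. We have $\pm(Q-Q_0)\preceq\zeta W\preceq\zeta\Sigma^{-1}$, and so $(Q-Q_0)\Sigma(Q-Q_0)\preceq\zeta^2\Sigma^{-1}$. By (3), (10) and the triangle inequality, $1-V_0/V\le C\zeta^2$. This proves (c).

For large $A$, take $\delta=1/(A-1)$. Then $|\mathcal Q(\delta,n)|\le\lfloor A\log J\rfloor$ for all large $J$, which gives the upper bound in (b). For bounded $A$, that bound follows from (a) after enlarging $C$. The last assertion of (b) follows because $R$ is nonincreasing in $L$. ∎

### B.2 Proof for Theorem 2

We split $\Sigma^{-1}$ into $O(\log J)$ frequency bands and show that each band needs a bounded number of bases.

**Part I (Decomposition into bands)**

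For $h\ge0$, let $\chi_h(s)=\cos\{\eta\log(1\vee s)-h\pi/2\}$ when the argument lies in $(-\pi/2,\pi/2)$, and zero otherwise. This family satisfies the conditions of Lemma 3.

Put $\varrho=e^{\pi/(2\eta)}$, and let $\mathcal E_h$ be the range of $P_h$. For $h\ge1$ it is spanned by the $v_k$ with $\varrho^{h-1}<k<\varrho^{h+1}$. Also $\dim\mathcal E_0\le\varrho+1$. At most $2+\log J$ of these spaces are nonzero, and we ignore the others.

Let $\Omega_{t,h}$ be the compression of $\Omega_t$ to $\mathcal E_h$. Define
$$
\Sigma_h=\sum_a\nu_a\Omega_{t_a,h}^{-1}\ \text{ on }\mathcal E_h,\qquad Q_0=\sum_hP_h\Sigma_h^{-1}P_h .
$$
For $v\in\mathcal E_h$, the value $v^\top\Sigma_h^{-1}v$ is the minimum in (4) with all pieces restricted to $\mathcal E_h$. It is therefore at least $\|v\|_*^2$. Since $u=\sum_hP_h(P_hu)$, the second inequality in (6) gives $u^\top Q_0u\ge\|u\|_*^2/(1+C\eta)$.

Conversely, let $u=\sum_au_a$ be optimal in (4). The pieces $P_hu_a$ lie in $\mathcal E_h$ and sum to $P_hu$. The first inequality in (6), applied to each component, gives $u^\top Q_0u\le(1+C\eta)\|u\|_*^2$.

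**Part II (A bounded number of bases per band)**

For $h=0$, take a basis of all symmetric matrices on $\mathcal E_0$.

For $h\ge1$, put $k_0=\varrho^{h-1}$. Let $F_1$ and $F_2$ be the compressions to $\mathcal E_h$ of $J^2\Lambda/k_0^2$ and $(J/k_0)\partial^\top\partial$. The spectrum of $F_1$ lies in $[4,\pi^2\varrho^4]$. The matrix $F_2$ is positive semidefinite with trace at most $4\varrho^2$. With $\sigma=J\sqrt t/k_0$,
$$
\frac{J^2\,\Omega_{t,h}}{k_0^2(1+\sigma^2)}=F(x,y):=xF_1+(1-x)\mathbf I+yF_2,\qquad x=\frac1{1+\sigma^2},\quad y=\frac{Jb_t/k_0}{1+\sigma^2}.
$$
Because $Jb_t/k_0\le\sigma$, the pair $(x,y)$ lies in $[0,1]^2$. On this square, $F$ has spectrum in $[1,C_\eta]$ and $F^{-1}$ is $C_\eta$-Lipschitz, where $C_\eta$ depends only on $\eta$.

Thus $\Sigma_h$ is a positive multiple of $\int F^{-1}d\tau$ for a probability measure $\tau$ on the square. Round $\tau$ to a probability measure on a fine grid, with masses that are multiples of a small unit. The grid and the unit can be chosen in terms of $\eta$ alone so that the integral changes by at most $\eta/C_\eta$ in norm. It then changes by a factor within $1\pm\eta$ in the positive semidefinite order.

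The number of possible rounded measures $\tau'$ depends only on $\eta$. For each one, include the basis $P_h(\int F^{-1}d\tau')^{-1}P_h$. The span of all the bases now contains a matrix within a factor $1+C\eta$ of $\Sigma^{-1}$ on both sides. Choosing $\eta$ small and rescaling gives the required $Q$.

**Part III (Variance comparison)**

Let $G=ET^\top QT$. The estimating function $T^\top Q\bar e(\beta,\underline g)$ is a linear transformation of $\psi$. By the Gauss–Markov theorem, $V$ is at most its sandwich covariance. Since $Q\Sigma Q\preceq Q$,
$$
V\preceq G^{-1}E(T^\top Q\Sigma QT)G^{-1}\preceq G^{-1}\preceq(1+\varepsilon)V_0.\qquad∎
$$

### B.3 Proof for Proposition 1

**Part I (Unbiasedness and normalization)**

By Assumptions 2–4, the mean of $Y_{ijk}-T_{ij}^\top\Delta-g_j(X_{ik})$ given $(N_i,S_i,Z_i)$ does not depend on $Z_i$. The matrix $T_i$ is centered and independent of $(N_i,S_i)$. Hence $E\psi_i(\Delta,g)=0$ for every fixed $g$ for which $\psi_i$ is integrable.

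The procedure is equivariant under invertible linear transformations of $\psi$ and $\beta$. We may therefore assume that $\Phi=\mathbf I_q$, $\Gamma^\top\Gamma=\mathbf I_p$ and $\|c\|=1$. Note that $\kappa\ge1$ and $p\le q$.

Fix $m$ and condition on $\widehat g^{(m)}$, on the event $\epsilon_m\le1$. Write $\xi_i=\psi_i(\Delta,\widehat g^{(m)})$. Then $E\xi_i=0$, $E\xi_i\xi_i^\top\preceq4\mathbf I_q$ and $E\|\Gamma_i\|_F^2\le\kappa pq$. In particular,
$$
\|\widehat\Gamma_m-\Gamma\|_F=O_p\{(\kappa pq/I)^{1/2}\}=o_p(p^{-1/2}).\tag{12}
$$

**Part II (Lower bound for the weight matrix)**

Choose deterministic $r$ and $\tau$ such that $\kappa r^2$, $pq/(Ir^2)$, $\kappa/\tau^2$ and $\tau^2pq/I$ all tend to zero. This is possible because $\kappa pq=o(I)$. For $\|a\|=1$ and $\|b\|\le r$, put $u_i=a^\top(\xi_i-\Gamma_ib)$.

The function $h(u)=\min(u^2,\tau^2)$ is $2\tau$-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent random signs $\sigma_i$,
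$$
E\sup_{a,b}|(\mathbb P_m-E)h(u_i)|\le8\tau E\sup_{a,b}|\mathbb P_m\sigma_iu_i|\le8\tau\,\frac{2\sqrt q+r\sqrt{\kappa pq}}{|B_{m+1}|^{1/2}}\to0.
$$
Moreover, $h^{1/2}$ is $1$-Lipschitz and $h(u)\ge u^2-u^4/\tau^2$. Thus
$$
\{Eh(u_i)\}^{1/2}\ge(1-\kappa/\tau^2)^{1/2}-\epsilon_m-r\sqrt\kappa .
$$
It follows that
$$
\inf_{\|b\|\le r}\lambda_{\min}\{\mathbb P_m(\xi_i-\Gamma_ib)(\xi_i-\Gamma_ib)^\top\}\ge1-o_p(1).\tag{13}
$$

**Part III (Convergence of the weights)**

By (13), $U_m(\Delta)=O_p(q/I)$, and hence $U_m(\widetilde\beta_m)=O_p(q/I)$. Let $b=\widetilde\beta_m-\Delta$. If $b\ne0$, use $a=\Gamma b/\|b\|$ in the definition of $U_m$. Markov's inequality gives
$$
\|\Gamma^\top\mathbb P_m\xi_i\|^2=O_p(p/I),\qquad\mathbb P_m\|\Gamma^\top\xi_i\|^2=O_p(p),\qquad\mathbb P_m\|\Gamma^\top\Gamma_i\|_F^2=O_p(\kappa p^2).
$$
Together with (12), these bounds yield
$$
\{1-o_p(1)\}\|b\|\le O_p(\sqrt{p/I})+O_p(\sqrt{q/I})\,(\sqrt p+p\sqrt\kappa\,\|b\|).
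$$
Since $\kappa p^2q=o(I)$, we obtain $\|b\|^2=O_p(pq/I)$. So (13) applies to $\widehat\Phi_m$.

Let $\Theta=\Gamma^\top\widehat\Phi_m\Gamma$. The preceding bounds give $\operatorname{tr}\Theta=O_p(p)$. We also have
$$
\mathbb P_m(c^\top\Gamma^\top\psi_i^\circ)^2=1+o_p(1),\qquad \mathbb P_m\{c^\top\Gamma^\top(\xi_i-\psi_i^\circ)\}^2=o_p(1),
$$
$$
\mathbb P_m(c^\top\Gamma^\top\Gamma_ib)^2\le\|b\|^2O_p(\kappa p)=o_p(1).
$$
Thus $c^\top\Theta c=1+o_p(1)$.

Among matrices $H$ with $H\widehat\Gamma_m=\mathbf I_p$, the matrix $H_m$ minimizes $H\widehat\Phi_mH^\top$ in the positive semidefinite order. Compare it with $(\Gamma^\top\widehat\Gamma_m)^{-1}\Gamma^\top$, whose first factor is $\mathbf I_p+o_p(p^{-1/2})$ by (12). Using (13), we get
$$
\|H_m^\top c\|^2\le1+o_p(1),\qquad\|H_m\|_F^2=O_p(p).
$$
Also $c^\top H_m\Gamma c=1-c^\top H_m(\widehat\Gamma_m-\Gamma)c=1+o_p(1)$. Expanding the square gives
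$$
\|H_m^\top c-\Gamma c\|=o_p(1).\tag{14}
$$

**Part IV (Asymptotic normality and variance estimation)**

Let $\bar\Gamma_m$ be the average of $\Gamma_i$ over $B_m$. It also satisfies (12), and
$$
\widehat G-\mathbf I_p=\sum_m\frac{|B_m|}{I}H_m(\bar\Gamma_m-\widehat\Gamma_m).
$$
Hence $\|\widehat G-\mathbf I_p\|=o_p(1)$ and $\|c^\top(\widehat G^{-1}-\mathbf I_p)\|=o_p(p^{-1/2})$.

The clusters in $B_m$ are independent of $(\widehat g^{(m)},H_m)$. So $I^{-1}\sum_m\sum_{i\in B_m}H_m\xi_i$, which equals $\widehat G(\widehat\beta-\Delta)$, has norm $O_p(\sqrt{p/I})$.

By (14) and Assumption 6, the variable $d_i=c^\top H_m\xi_i-c^\top\Gamma^\top\psi_i^\circ$ has conditional mean zero and conditional second moment $o_p(1)$. Therefore
$$
\sqrt I\,c^\top(\widehat\beta-\Delta)=I^{-1/2}\sum_ic^\top\Gamma^\top\psi_i^\circ+o_p(1).
$$
The summands have variance one and fourth moment at most $\kappa=o(I)$. Lyapunov's theorem gives the normal limit.

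Finally,
$$
c^\top\widehat\varphi_i-c^\top\Gamma^\top\psi_i^\circ=d_i+c^\top(\widehat G^{-1}-\mathbf I_p)H_m\xi_i-c^\top\widehat G^{-1}H_m\Gamma_i(\widehat\beta-\Delta).
$$
The empirical mean squares of the three terms are $o_p(1)$, $o_p(1/p)O_p(p)$ and $O_p(\kappa p^3/I)$. All three vanish, so $c^\top\widehat Vc\to1$ in probability. ∎

### B.4 Proof for Theorem 3

**Part I (Reduction to one inequality)**

Every combination $a^\top\psi^\circ$ has the form $w(Z)^\top e$. It satisfies $a^\top\Phi a=Ew^\top\Sigma w$ and $a^\top\Gamma_ib=w^\top Tb$. Delete coordinates until the corresponding functions $w$ are linearly independent on the support of $Z$. This step depends only on the design, and it makes $\Phi$ nonsingular.

Suppose that $V\preceq2V_0$ and that every such $w$ satisfies
$$
\max_{z:\pi_z>0}w(z)^\top\Sigma w(z)\le\kappa_1Ew^\top\Sigma w.\tag{15}
$$
Then $E(w^\top e)^4\le\kappa_0\kappa_1(a^\top\Phi a)^2$. By Cauchy–Schwarz,
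$$
E(w^\top Tb)^2\le\kappa_1(a^\top\Phi a)(b^\top V_0^{-1}b)\le2\kappa_1(a^\top\Phi a)(b^\top V^{-1}b).
$$
Given the fitted adjustment, $f_i$ is independent of $Z_i$, so (2) implies $\epsilon_m\to0$ in probability. Assumption 6 thus holds with $\kappa=2\kappa_0\kappa_1$.

**Part II (Choice of bases)**

In case (b), use $\mathcal Q_\varepsilon$ with $\varepsilon\le1$. Inequality (15) holds with $\kappa_1=1/\pi_{\min}$, and $q\le C_\varepsilon p\log J$. Let $\varepsilon\to0$ so slowly that $C_\varepsilon p^3\log J=o(\pi_{\min}I)$. Proposition 1 and Theorem 2 give the claim, since $V_0\preceq V\preceq(1+\varepsilon)V_0$.

In case (a), use $\mathcal Q(\delta,n)$ with $n=n(\delta)$. For $k>n$, the coefficient $\hat w_k$ is a multiple of $\hat T_k$. Lemma 2 gives $\max_z\hat w_k^2\le45E\hat w_k^2$.

For $k\le n$, regard $\hat w_k$ as a function of $x=(z-1)/J$. It lies in the fixed space spanned by $1,x,\sin\pi x,\dots,\sin n\pi x$. The discrete Gram matrices of these functions converge to a positive definite limit as $J\to\infty$. Hence $\max_z\hat w_k^2\le C_nE\hat w_k^2$ for all large $J$, with $C_n$ depending only on $n$. For the finitely many remaining $J$, the same bound holds with the factor $J$.

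By Lemma 1, $w^\top\Sigma w$ is within a factor $8$ of $\sum_k\hat w_k^2/\omega_k$. So (15) holds with $\kappa_1$ depending only on $\delta$. Since $q=O_\delta(\log J)$ and $\log J=o(I)$, we can let $\delta\to0$ so slowly that $\kappa_1q=o(I)$. Proposition 1 and Theorem 1(c) give the claim.

**Part III (Lower bound for all estimators)**

Fix the law of the sizes, covariates and sampling patterns. For $\beta\in\mathbb R^p$, set
$$
Y_{ijk}(z)=\underline g_j(X_{ik})+\{D_j(z)-ED_j(Z_i)\}^\top\beta+e_{ij},
$$
where $e_i\sim N(0,\Sigma)$ is independent of everything else. These laws satisfy Assumptions 1–5 with $\Delta=\beta$.

Under the prior $\beta\sim N(0,\tau^2\mathbf I_p)$, the Bayes risk for $c^\top\beta$ is
$$
E\,c^\top\Big(\tau^{-2}\mathbf I_p+\sum_iT_i^\top\Sigma^{-1}T_i\Big)^{-1}c\ \ge\ c^\top(\tau^{-2}\mathbf I_p+IV_0^{-1})^{-1}c,
$$
by Jensen's inequality. The worst-case risk is at least the Bayes risk. Letting $\tau\to\infty$ completes the proof. ∎
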